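# A SHORT PROOF OF MAP CONVERGENCE IN NONCONVEX PNP VIA MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plug-and-Play (PnP) methods solve inverse problems by inserting a denoiser into a splitting algorithm. Anonymous (2026) proved that a primal-dual PnP method with an annealed denoiser almost surely approaches the stationary set of a nonconvex, nonsmooth Maximum a Posteriori (MAP) objective, and that its objective values converge. That proof couples a descent estimate for a Moreau envelope with a separate analysis of how the dual variable tracks the primal one. We give a proof that needs neither. The objective is evaluated at a moving average of the iterates, with the argument of the data term shifted by a small multiple of the dual variable. This produces an explicit Lyapunov function whose descent follows by adding four elementary estimates. The argument recovers the full theorem and relaxes its condition on the denoising levels from $\sum_k\sigma_k^3<\infty$ to $\sum_k\sigma_k^4<\infty$.

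## 1 INTRODUCTION

In an inverse problem, the measurements rarely determine the unknown signal, and MAP estimation supplies the missing information through a prior. PnP methods access this prior only through a denoiser (Venkatakrishnan et al., 2013). A score-based denoiser returns a posterior mean and changes with the noise level, so it is not evident that the resulting iteration still addresses the MAP problem.

Theorem 1 of Anonymous (2026) shows that it does, for a primal-dual iteration with a smooth prior energy and a weakly convex data term $h(Ax)$. The main obstacle is that the algorithm computes a subgradient of $h$ at an auxiliary point $z^{k+1}$, whereas the objective involves $Ax^k$. When $h$ is nonsmooth, moving between these points costs an error of first order in the residual $r_k=Ax^k-z^{k+1}$. Much of the original proof is devoted to showing that this error, weighted by the stepsize, is summable.

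We avoid incurring this error. The residual is a multiple of the dual increment, so it can be absorbed into the point at which $h$ is evaluated. That point then moves toward $z^{k+1}$, where a subgradient is available.

### 1.1 Contributions

- **A single explicit Lyapunov function.** We derive the theorem from one descent inequality. The proof uses no Moreau envelope, augmented Lagrangian, or separate tracking estimate. Its only external inputs are basic properties of convex functions and the convergence of $L^2$-bounded martingales.
- **A wider class of schedules.** The same argument applies when $\sum_k\sigma_k^4<\infty$. For $\sigma_k=(k+1)^{-a}$, the admissible range grows from $1/3<a\le1/2$ to $1/4<a\le1/2$.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Inverse Problems

Fix a linear map $A:\mathbb R^d\to\mathbb R^m$, a data term $h:\mathbb R^m\to\mathbb R$, a prior density $p_0=e^{-g_0}$, and a weight $\lambda>0$. The MAP objective and its stationary set are

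$$F_\lambda(x)=h(Ax)+\lambda g_0(x),\qquad \mathcal C=\{x: 0\in A^\top\partial h(Ax)+\lambda\nabla g_0(x)\},\tag{1}$$

where $\partial$ is the limiting subdifferential. The exact score-based denoiser at level $\sigma$ is the posterior mean

$$D_\sigma(v)=v+\sigma\,\frac{\mathbb E[n\,p_0(v+\sigma n)]}{\mathbb E[p_0(v+\sigma n)]},\qquad n\sim\mathcal N(0,I_d).\tag{2}$$

A finite function $f$ is $\kappa$-weakly convex, with $\kappa\ge0$, if $f+\frac\kappa2\|\cdot\|^2$ is convex. Such a function inherits the following properties from finite convex functions (Rockafellar & Wets, 1998, Chapters 8 and 9). It is Lipschitz on bounded sets. Its subdifferential is nonempty everywhere and bounded on bounded sets. Finally,

$$s\in\partial f(z)\iff f(b)\ge f(z)+\langle s,b-z\rangle-\tfrac\kappa2\|b-z\|^2\quad\text{for all }b.\tag{3}$$

A function with an $L$-Lipschitz gradient is $L$-weakly convex.

### 2.2 Related Work

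**MAP convergence under annealing.** The algorithm and theorem studied here are due to Anonymous (2026), whose proof is the only one we know. Table 1 compares it with ours. We retain their argument for dual boundedness, their form of the primal recursion, and their martingale treatment of the noise, and we prove each of these below. The weighted dual term in our Lyapunov function also occurs in their Appendix E, where it is added to a Moreau envelope to bound the iterates.

Other recent analyses concern differentiable data terms. Hurault (2026) treats annealing to a positive noise level, Lagier et al. (2026) treat log-concave priors, and Park et al. (2026) obtain stationarity in expectation.

**Nonsmooth nonconvex methods.** The Moreau envelope is the standard Lyapunov function for weakly convex problems (Davis & Drusvyatskiy, 2019). The differential-inclusion approach of Davis et al. (2020) avoids it, but requires a Sard-type condition on the critical values, which is not assumed here. Atenas & Solodov (2026) analyze a nonsmooth primal-dual method whose dual parameter tends to infinity. In the present algorithm that parameter is fixed.

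**Averages as comparison points.** Zamani & Glineur (2023) analyze the convex subgradient method by comparing each iterate with a convex combination involving earlier ones. Zhang & Luo (2020) stabilize nonconvex ADMM with a quadratic term centered at an exponential moving average. We use such an average in the analysis only. Shifting it by a stepsize-sized correction is in the spirit of the perturbed test functions of stochastic approximation (Kushner & Yin, 2003).

Table 1: Ingredients of the two proofs. References in the middle column are to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Denoiser error | Posterior moments about a proximal point (Appendix C) | Taylor expansion of (2) |
| Mismatch of $z^{k+1}$ and $Ax^k$ | Minimized augmented Lagrangian, gap bounds, and summation by parts (Lemma D.2, (39)–(42)) | Absorbed by the definition (5) |
| Descent | Smoothness of the Moreau envelope and an alignment estimate (Lemma D.3) | Weak convexity along a segment |
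| From summability to a limit | Excursion argument and envelope stationarity (Lemma D.4) | Taylor expansion of a cubed norm and an average of (3) |

## 3 PROPOSED APPROACH

We first recall the algorithm and construct the Lyapunov function. We then express the denoiser as a gradient step.

### 3.1 Averaged Primal-Dual Iterations

**Algorithm 1** Primal-dual score-PnP (Anonymous, 2026). Given $x^0$, $w^0$, $\gamma>0$, and a schedule $(\tau_k,\sigma_k,\rho_k)$, repeat for $k\ge0$:

$$\begin{aligned}
z^{k+1}&=\operatorname{prox}_{h/\gamma}(Ax^k+w^k/\gamma),\\
w^{k+1}&=w^k+\gamma(Ax^k-z^{k+1}),\\
x^{k+1}&=D_{\sigma_k}(x^k-\tau_kA^\top w^{k+1}+\rho_kn^k).
\end{aligned}$$

Here $n^k\sim\mathcal N(0,I_d)$ is independent of the past.

If $h$ is $\beta$-weakly convex and $\gamma>\beta$, the proximal problem is strongly convex and has a unique solution. With $r_k=Ax^k-z^{k+1}$, its optimality condition and the dual update read

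$$w^{k+1}\in\partial h(z^{k+1}),\qquad w^{k+1}-w^k=\gamma r_k.\tag{4}$$

Suppose $\tau_k\to0$. For a constant $c>0$ chosen later, put $\theta_k=c\tau_k$ and fix $k_0$ such that $\theta_k\le1$ for $k\ge k_0$. Starting from $\bar x^{k_0}=x^{k_0}$, define

$$u_k=x^k-\bar x^k,\qquad \bar x^{k+1}=\bar x^k+\theta_ku_k,\qquad \bar z^k=A\bar x^k-\frac{\theta_k}{\gamma}w^k.\tag{5}$$

The Lyapunov function is

$$\boxed{\;V_k=h(\bar z^k)+\lambda g_0(\bar x^k)+\frac c2\|u_k\|^2+\frac{\theta_k}{2\gamma}\|w^k\|^2.\;}\tag{6}$$

Its first two terms are controlled by the following inequality, which uses a subgradient at the point toward which a step is taken.

**Proposition 1.** *Let $f$ be finite and $\kappa$-weakly convex, and let $s\in\partial f(z)$. For every $b$ and every $\theta\in[0,1]$,*

$$f(b+\theta(z-b))-f(b)\le\theta\big(\langle s,z-b\rangle+\kappa\|z-b\|^2\big).\tag{7}$$

*Proof.* See Appendix B. □

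**Remark 1.** *The average $\bar x^k$ moves a fraction $\theta_k$ of the way to $x^k$, so $A\bar x^k$ moves toward $Ax^k$. By (4), the shift in (5) adds approximately $-\theta_kr_k$ to this motion. Thus $\bar z^k$ moves toward $Ax^k-r_k=z^{k+1}$, and Proposition 1 applies with $s=w^{k+1}$.*

### 3.2 Denoising as a Gradient Step

**Proposition 2.** *Let $p_0=e^{-g_0}$ be a density such that $\nabla g_0$ is $L_g$-Lipschitz. As $\sigma\to0$, uniformly for $v$ in any bounded set,*

$$D_\sigma(v)=v-\sigma^2\nabla g_0(v)+O(\sigma^3).\tag{8}$$

*Proof.* See Appendix C. □

Anonymous (2026, Appendix C) obtain this estimate through the proximal map of $g_0$. We derive it directly from (2).

## 4 THEORETICAL RESULTS

### 4.1 MAP Stationarity

Both assumptions are those of Anonymous (2026).

**Assumption 1.** *The density $p_0=e^{-g_0}$ is positive on $\mathbb R^d$, the gradient $\nabla g_0$ is $L_g$-Lipschitz, and $\sup_k\|x^k\|<\infty$ almost surely.*

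**Assumption 2.** *The data term $h$ is $\beta$-weakly convex and finite on $\mathbb R^m$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\lambda>0$, $\gamma>2\beta$, and $\tau_k=\sigma_k^2/\lambda$. Suppose the deterministic sequences $\sigma_k>0$ and $\rho_k\ge0$ satisfy*

$$\sum_k\sigma_k^2=\infty,\qquad \sum_k\big(\sigma_k^4+|\sigma_{k+1}^2-\sigma_k^2|+\rho_k^2\big)<\infty.\tag{9}$$

*Then, with probability one, the iterates of Algorithm 1 satisfy*

$$\operatorname{dist}(x^k,\mathcal C)\to0\qquad\text{and}\qquad F_\lambda(x^k)\text{ converges}.\tag{10}$$

*Proof.* See Appendix D. □

### 4.2 Relation to the Original Theorem

Anonymous (2026) assume that $(\sigma_k)$ is eventually nonincreasing, with $\sum_k\sigma_k^2=\infty$, $\sum_k\sigma_k^3<\infty$, and $\sum_k\rho_k^2<\infty$. In that case $\sigma_k^4\le\sigma_k^3$ eventually, and the tail of $\sum_k|\sigma_{k+1}^2-\sigma_k^2|$ telescopes. Hence (9) holds, and Theorem 1 contains their result.

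The exponent 3 enters their proof in equation (42), which bounds $\sum_k\tau_k\|r_k\|$. Our proof never needs this sum, which accounts for the weaker condition.

## 5 CONCLUSIONS

MAP stationarity of primal-dual score-PnP follows from one descent inequality for an explicit function of the iterates and their moving average. The average replaces the proximal point of the Moreau envelope, and a shift by the dual variable replaces the tracking analysis. As in the original theorem, the result concerns the exact denoiser and assumes bounded primal iterates.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

## A NOTATION

We write $\nu_k=\rho_kn^k$ and let $\mathcal F_k$ be the $\sigma$-field generated by $x^0,w^0,n^0,\dots,n^{k-1}$. A sequence $(q_k)$ is *adapted* if each $q_k$ is $\mathcal F_k$-measurable. In Appendix D, statements about random sequences hold almost surely. Bounds, including the constants in $O(\cdot)$, may depend on the sample path but not on $k$.

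## B PROOF OF PROPOSITION 1

Convexity of $f+\frac\kappa2\|\cdot\|^2$ on the segment from $b$ to $z$ gives

$$f(b+\theta(z-b))-f(b)\le\theta\big(f(z)-f(b)\big)+\tfrac\kappa2\theta(1-\theta)\|z-b\|^2.$$

By (3), $f(z)-f(b)\le\langle s,z-b\rangle+\frac\kappa2\|z-b\|^2$. Substituting proves (7). □

## C PROOF OF PROPOSITION 2

Put $q=g_0(v+\sigma n)-g_0(v)$, so that (2) becomes $D_\sigma(v)=v+\sigma\,\mathbb E[ne^{-q}]/\mathbb E[e^{-q}]$. Since $\nabla g_0$ is Lipschitz,

$$|q-\sigma\langle\nabla g_0(v),n\rangle|\le\tfrac12L_g\sigma^2\|n\|^2.$$

In particular, $|q|\le C\sigma(1+\|n\|^2)$ for $v$ in a bounded set and $\sigma\le1$. Once $C\sigma\le1/4$, the inequality $|e^{-q}-1+q|\le q^2e^{|q|}$ yields

$$e^{-q}=1-\sigma\langle\nabla g_0(v),n\rangle+O\big(\sigma^2(1+\|n\|^2)^2e^{\|n\|^2/4}\big).$$

Any polynomial in $\|n\|$ times $e^{\|n\|^2/4}$ has finite Gaussian expectation. Hence $\mathbb E[e^{-q}]=1+O(\sigma^2)$ and $\mathbb E[ne^{-q}]=-\sigma\nabla g_0(v)+O(\sigma^2)$, which gives (8). □

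## D PROOF OF THEOREM 1

We assume the hypotheses of Theorem 1 throughout. Two preliminary lemmas handle the noise and bound the dual variable. Lemma D.3 is the descent inequality, from which we deduce the theorem.

The first lemma is a standard variant of the result of Robbins & Siegmund (1971).

**Lemma D.1.** *The series $\sum_k\|\nu_k\|^2$ and $\sum_k\nu_k$ converge. Moreover, suppose*

$$a_{k+1}-a_k\le-b_k+\langle q_k,\nu_k\rangle+\eta_k,$$

*where $(a_k)$ is bounded, $b_k\ge0$, $(q_k)$ is adapted and bounded, and $\sum_k|\eta_k|<\infty$. Then $(a_k)$ converges and $\sum_kb_k<\infty$.*

*Proof.* The first series has expectation $d\sum_k\rho_k^2<\infty$. For each integer $R$, the partial sums of $\sum_k\mathbf 1_{\{\|q_k\|\le R\}}\langle q_k,\nu_k\rangle$ form a martingale with second moments at most $R^2\sum_k\rho_k^2$. An $L^2$-bounded martingale converges almost surely (Williams, 1991, Chapter 12). On almost every path some $R$ exceeds $\sup_k\|q_k\|$, so $\sum_k\langle q_k,\nu_k\rangle$ converges. Constant choices of $q_k$ give the convergence of $\sum_k\nu_k$.

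Finally, the sequence $a_k+\sum_{i<k}(b_i-\langle q_i,\nu_i\rangle-\eta_i)$ is nonincreasing and bounded below, so it converges. It follows that $\sum_ib_i<\infty$, and then that $(a_k)$ converges. □

The next argument condenses that of Anonymous (2026, Lemma D.1). It uses the identity

$$\frac{\|w^{k+1}\|^2-\|w^k\|^2}{2\gamma}=\langle w^{k+1},r_k\rangle-\frac\gamma2\|r_k\|^2,\tag{11}$$

which follows from $w^k=w^{k+1}-\gamma r_k$.

**Lemma D.2.** *The sequences $(w^k)$, $(r_k)$, and $(z^{k+1})$ are bounded.*

*Proof.* Choose $s_k\in\partial h(Ax^k)$. Since $(x^k)$ is bounded, $M=\sup_k\|s_k\|$ is finite. Adding (3) at $Ax^k$ and at $z^{k+1}$, each tested at the other point, gives

$$\langle w^{k+1},r_k\rangle\le M\|r_k\|+\beta\|r_k\|^2.$$

By (11), $\|w^{k+1}\|>\|w^k\|$ therefore forces $\|r_k\|\le2M/(\gamma-2\beta)$. In that case $z^{k+1}$ lies in a fixed ball, on which $\partial h$ is bounded by some $M'$. Thus $\|w^{k+1}\|\le\max\{\|w^k\|,M'\}$ for every $k$. This bounds $(w^k)$, and (4) then bounds $(r_k)$ and $(z^{k+1})$. □

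The denoiser inputs are now bounded and lie within $O(\tau_k+\|\nu_k\|)$ of $x^k$. Proposition 2, the relation $\sigma_k^2=\lambda\tau_k$, and the Lipschitz continuity of $\nabla g_0$ give

$$x^{k+1}=x^k-\tau_k(G_k+e_k)+\nu_k,\qquad G_k=A^\top w^{k+1}+\lambda\nabla g_0(x^k),\tag{12}$$

where $(G_k)$ is bounded and $\|e_k\|=O(\sigma_k+\|\nu_k\|)\to0$. We measure errors against

$$\varepsilon_k=\tau_k^2+|\tau_{k+1}-\tau_k|+\|\nu_k\|^2,$$

which is summable by (9) and Lemma D.1. Note that $\tau_k\|e_k\|^2=O(\varepsilon_k)$.

Fix the deterministic constants

$$\delta=\frac{\gamma-2\beta}{4}>0,\qquad c=\Big(\beta+\frac{\beta^2}{\delta}\Big)\|A\|^2+\lambda L_g+2,\tag{13}$$

and use this $c$ in (5) and (6). From now on $k\ge k_0$. Each $\bar x^k$ is a convex combination of $x^{k_0},\dots,x^k$ with deterministic weights. Hence $\bar x^k$, $\bar z^k$, $u_k$, and $V_k$ are adapted and bounded. By (5) and (12),

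$$u_{k+1}-u_k=-\tau_k(cu_k+G_k+e_k)+\nu_k,\qquad\|u_{k+1}-u_k\|^2=O(\varepsilon_k).\tag{14}$$

**Lemma D.3.** *The Lyapunov function satisfies*

$$V_{k+1}-V_k\le-\theta_k\big(\|u_k\|^2+\delta\|r_k\|^2\big)+c\langle u_k,\nu_k\rangle+O(\varepsilon_k).\tag{15}$$

*Proof.* Equations (4) and (5) give the identities

$$\begin{aligned}
z^{k+1}-\bar z^k&=Au_k-r_k+\frac{\theta_k}{\gamma}w^k,\\
\bar z^{k+1}-\bar z^k&=\theta_k(Au_k-r_k)+\frac{\theta_k-\theta_{k+1}}{\gamma}w^{k+1}.
\end{aligned}$$

Thus $z^{k+1}-\bar z^k=Au_k-r_k+O(\tau_k)$ and, since $h$ is Lipschitz on bounded sets,

$$h(\bar z^{k+1})=h\big(\bar z^k+\theta_k(z^{k+1}-\bar z^k)\big)+O(\varepsilon_k).$$

Up to an additive $O(\varepsilon_k)$ in each line, the four terms of $V_k$ therefore satisfy

$$\begin{aligned}
h(\bar z^{k+1})-h(\bar z^k)&\le\theta_k\big(\langle w^{k+1},Au_k-r_k\rangle+\beta\|Au_k-r_k\|^2\big),\\
\lambda g_0(\bar x^{k+1})-\lambda g_0(\bar x^k)&\le\theta_k\big(\langle\lambda\nabla g_0(x^k),u_k\rangle+\lambda L_g\|u_k\|^2\big),\\
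\tfrac c2\|u_{k+1}\|^2-\tfrac c2\|u_k\|^2&\le-\theta_k\langle cu_k+G_k+e_k,u_k\rangle+c\langle u_k,\nu_k\rangle,\\
\tfrac{\theta_{k+1}}{2\gamma}\|w^{k+1}\|^2-\tfrac{\theta_k}{2\gamma}\|w^k\|^2&\le\theta_k\big(\langle w^{k+1},r_k\rangle-\tfrac\gamma2\|r_k\|^2\big).
\end{aligned}$$

The first two lines are Proposition 1, applied to $h$ with $w^{k+1}\in\partial h(z^{k+1})$ and to $g_0$ with its gradient at $x^k$. The third follows from (14), and the fourth from (11).

When the four lines are added, all terms containing $w^{k+1}$, $\nabla g_0(x^k)$, or $G_k$ on the right cancel. Apart from $c\langle u_k,\nu_k\rangle+O(\varepsilon_k)$, what remains is $\theta_k$ times

$$\beta\|Au_k-r_k\|^2-\tfrac\gamma2\|r_k\|^2-(c-\lambda L_g)\|u_k\|^2-\langle e_k,u_k\rangle.\tag{16}$$

Young's inequality gives $-\langle e_k,u_k\rangle\le\|u_k\|^2+\|e_k\|^2$ and

$$\beta\|Au_k-r_k\|^2\le\Big(\beta+\frac{\beta^2}{\delta}\Big)\|A\|^2\|u_k\|^2+(\beta+\delta)\|r_k\|^2.$$

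By (13), the expression (16) is then at most $-\|u_k\|^2-\delta\|r_k\|^2+\|e_k\|^2$. Since $\theta_k\|e_k\|^2=O(\varepsilon_k)$, this proves (15). □

*Proof of Theorem 1.* Lemmas D.1 and D.3 show that

$$V_k\text{ converges},\qquad\sum_k\tau_k\big(\|u_k\|^2+\|r_k\|^2\big)<\infty.\tag{17}$$

**Objective values.** We apply Lemma D.1 again, now to a power of $\|u_k\|$ (compare the treatment of the gradient norm in Bottou, 1998). The function $\|u\|^3$ has gradient $3\|u\|u$, which is Lipschitz on bounded sets. Taylor's formula and (14) give

$$\|u_{k+1}\|^3-\|u_k\|^3\le\big\langle3\|u_k\|u_k,\nu_k\big\rangle+O\big(\tau_k\|u_k\|^2+\varepsilon_k\big).$$

The last term is summable by (17), so $\|u_k\|$ converges. Its limit is zero by (17), because $\sum_k\tau_k=\infty$.

Consequently $\bar x^k-x^k\to0$, $\bar z^k-Ax^k\to0$, and the last two terms of (6) tend to zero. Uniform continuity of $h$ and $g_0$ on bounded sets gives $F_\lambda(x^k)-V_k\to0$. Hence $F_\lambda(x^k)$ converges.

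**Stationarity.** Let $x^{k_j}\to x^\star$ be any convergent subsequence. Let $\ell_j>k_j$ be the first index for which $T_j=\sum_{k=k_j}^{\ell_j-1}\tau_k\ge1$. Then $T_j\le2$, since $\tau_k\le1/c\le1$. For $k_j\le k\le\ell_j$, equation (5) gives $\|\bar x^k-\bar x^{k_j}\|\le2c\sup_{i\ge k_j}\|u_i\|$. As $x^k=\bar x^k+u_k$ and $u_k\to0$,

$$\max_{k_j\le k\le\ell_j}\|x^k-x^\star\|\to0.\tag{18}$$

Write $\mathsf M_j[a_k]=T_j^{-1}\sum_{k=k_j}^{\ell_j-1}\tau_ka_k$ for the weighted mean over this window. By Lemma D.2, we may pass to a subsequence along which $\mathsf M_j[w^{k+1}]\to w^\star$. Summing (12), and using (18) and the convergence of $\sum_k\nu_k$, we find

$$\mathsf M_j[G_k+e_k]=\frac1{T_j}\Big(x^{k_j}-x^{\ell_j}+\sum_{k=k_j}^{\ell_j-1}\nu_k\Big)\to0.$$

By (18) and $e_k\to0$, the left side tends to $A^\top w^\star+\lambda\nabla g_0(x^\star)$. This vector is therefore zero.

It remains to check that $w^\star\in\partial h(Ax^\star)$. The Cauchy–Schwarz inequality and (17) give

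$$\big(\mathsf M_j[\|r_k\|]\big)^2\le\sum_{k\ge k_j}\tau_k\|r_k\|^2\to0,$$

so $\mathsf M_j[\|z^{k+1}-Ax^\star\|]\to0$ by (18). Fix $b\in\mathbb R^m$ and apply (3) to $w^{k+1}\in\partial h(z^{k+1})$. The sequences involved are bounded and $h$ is Lipschitz on bounded sets, so replacing $z^{k+1}$ by $Ax^\star$ yields

$$h(b)\ge h(Ax^\star)+\langle w^{k+1},b-Ax^\star\rangle-\tfrac\beta2\|b-Ax^\star\|^2-O\big(\|z^{k+1}-Ax^\star\|\big).$$

Applying $\mathsf M_j$ and letting $j\to\infty$ removes the last term and replaces $w^{k+1}$ by $w^\star$. Since $b$ was arbitrary, (3) gives $w^\star\in\partial h(Ax^\star)$.

Thus every cluster point of the bounded sequence $(x^k)$ lies in $\mathcal C$, and $\operatorname{dist}(x^k,\mathcal C)\to0$. □
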